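\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\nm}{\operatorname{nm}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Exact and sharply optimal detection of a break\\ in intraday volatility pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test for a change in the shape of the intraday volatility function, using $N$ trading days with $K$ returns each, in the model of Kokoszka, Kutta, Mohammadi, Wang and Wang. Their test has asymptotically correct size, and it detects a change of size $a_N$ in a fixed direction if $a_N\sqrt{NK}\to\infty$ and $a_NK\to\infty$. We propose a test based on the matrix of squared returns, rescaled to have unit row and column means. Its size is exact for all $N,K\ge2$, whatever the volatility function and the daily volatility factors. It is consistent under the first growth condition alone, which is necessary. It also attains the minimax detection boundary, including the constant, for band-limited changes and for Sobolev changes of smoothness above $3/4$, without knowledge of the time or the smoothness of the change. Over Sobolev classes of smoothness at least one, the earlier test can be slower by a power of $NK$. The proofs rest on a Gaussian approximation of the rescaled matrix that needs no relation between $N$ and $K$.
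\end{abstract}

\noindent MSC 2020 subject classifications: 62G10, 62C20, 62R10.\\
Keywords and phrases: Change point, Intraday volatility, Matrix scaling, Minimax testing.

\section{Introduction}\label{s:intro}

Suppose that the price of an asset is recorded $K+1$ times on each of $N$ trading days, and let $R_i(t)$, $t\in[0,1]$, be the cumulative log return on day $i$. Kokoszka, Kutta, Mohammadi, Wang and Wang \cite{KKMWW} considered the model
\begin{equation}\label{e:model}
R_i(t)=e^{g_i}\int_0^t\sigma_i(u)\,dW_i(u),\qquad 1\le i\le N,
\end{equation}
in which $e^{g_i}$ is the volatility level of day $i$ and $\sigma_i$ is the intraday pattern. Their central results, Theorems 4.1 and 4.2 of \cite{KKMWW}, concern a CUSUM test for a change in the shape of $\sigma_i$. As $N,K\to\infty$, its statistic has a null limit that depends on the unknown pattern. The test detects a change of size $a_N$, in a fixed direction and on day $\lfloor N\theta\rfloor$, provided that
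\begin{equation}\label{e:old}
a_N\sqrt{NK}\to\infty\qquad\text{and}\qquad a_NK\to\infty .
\end{equation}
The second condition is the binding one when days outnumber intraday returns, as in the application in \cite{KKMWW}, where $N=2891$ and $K=78$.

\emph{We determine how small a shape change can be and still be detected, and we construct one test of exact size that reaches this limit.} The squared returns form an $N\times K$ matrix. The unknown levels multiply its rows and the unknown pattern multiplies its columns. Rescaling the matrix to unit row and column means removes both, and we show that asymptotically no power is lost by doing so. This improves the results of \cite{KKMWW} in three ways.
\begin{enumerate}
\item The size is exactly $\alpha$ for all $N,K\ge2$. The pattern need not be continuous or bounded, and no covariance kernel is estimated (Theorem \ref{t:null}).
\item The first condition in \eqref{e:old} is sufficient for consistency, and it is necessary (Theorem \ref{t:loc}).
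\item When the direction and the time of the change are unknown and vary with the sample size, the test attains the minimax detection boundary with the exact constant (Theorems \ref{t:band}--\ref{t:low}). Either $N$ or $K$ may stay bounded. For changes of Sobolev smoothness $\beta$ on a sufficiently fine grid, the rate is $(NK)^{-2\beta/(4\beta+1)}$ up to an iterated logarithm. For $\beta\ge1$, the test of \cite{KKMWW} cannot do better than $(NK)^{-\beta/(2\beta+2)}$ (Proposition \ref{p:old}).
\end{enumerate}
We also give a change point estimator that has the rate obtained in \cite{KKMWW} without the second condition in \eqref{e:old}. We stay within model \eqref{e:model}, so jumps, microstructure noise and stochastic volatility within the day are not covered. The paper is theoretical and reports no simulations.

\medskip
\noindent{\bf Related research on volatility} \ Andersen, Tan, Todorov and Zhang \cite{ATTZ1,ATTZ2} developed retrospective and sequential tests for the stability of intraday volatility curves. Their semimartingale models are more general than \eqref{e:model}. Their guarantees are asymptotic and, as far as we know, do not include minimax optimality. Multiscale detection for general functional time series is studied in \cite{KDW}. For a single trajectory, minimax tests for volatility changes are given in \cite{BJV}. Brutsche and Riepl \cite{BR} construct an exactly calibrated, sharply adaptive test of constant volatility. Their null hypothesis has one nuisance parameter, whereas ours has $N+K-1$.

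\medskip
\noindent{\bf Minimax testing and matrix scaling} \ Our boundaries have the form known from Gaussian models without nuisance parameters. The constant for Sobolev balls, with the optimal weights and the least favorable priors, is due to Ermakov \cite{Erm}. The $\log\log$ cost of unknown smoothness was found by Spokoiny \cite{Spo} and made sharp in \cite[Chapter 7]{IS}; see also \cite{JN}. The $\log\log$ cost of an unknown change time appears in \cite{LGS,VFLR} for means and in \cite{Moen} for variances, and its dependence on the location is identified in \cite{VFLR}. We combine statistics in the manner of \cite{BHL}, and our lower bounds use the truncated second moment method, see \cite{IS}. Matrix scaling goes back to Sinkhorn \cite{Sink}, and it is used to equalize noise variances in \cite{LZK}. Stability, concentration and fluctuations of scaled random matrices are studied in \cite{Landa,DLP}. Our main technical contribution, Proposition \ref{p:gauss}, is a Gaussian approximation for projections of growing dimension of the scaled matrix. It holds under the null hypothesis and under local alternatives, for any shape of the matrix.

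\medskip
Section \ref{s:prelim} lists the known results that we use, and Section \ref{s:model} formulates the problem. The test and its properties are presented in Section \ref{s:tests}. The proofs and a note on implementation are in the appendices.

\section{Mathematical preliminaries}\label{s:prelim}

For vectors and matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the entrywise inner product, Euclidean norm and maximum norm. The product $\circ$, the exponential and the logarithm act entrywise, and $x\otimes y=xy^\top$. We write $\cH$ for the space of $N\times K$ matrices with zero row and column sums. Variables denoted by $Z$ with subscripts are independent and standard normal. Positive constants $c,C$ may change from line to line.

By Sinkhorn's theorem \cite{Sink}, for every $N\times K$ matrix $X$ with positive entries there is exactly one matrix $\Sk(X)=(a_iX_{ik}b_k)$, with $a_i,b_k>0$, whose row and column means all equal one. By uniqueness, $\Sk(X)$ does not change if rows or columns of $X$ are multiplied by positive numbers.

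Let $U$ be a centered, square integrable random vector in $\mathbb R^d$. Let $\Sigma$ be a random matrix such that $\E[U\phi(U)]=\E[\Sigma\nabla\phi(U)]$ for all smooth, bounded $\phi$ with bounded gradient. Proposition 3.1 of \cite{LNP}, applied to the Stein kernel $\E[\Sigma\mid U]$, gives a standard normal vector $Z$ on an extended probability space with
\begin{equation}\label{e:LNP}
\E\|U-Z\|^2\le\E\|\Sigma-I_d\|^2 .
\end{equation}

For $m,\lambda>0$, let $\psi(m,\lambda)$ be the positive solution of
\begin{equation}\label{e:psi}
\psi-m\log(1+\psi/m)=2\lambda .
\end{equation}
The function $\psi$ increases in both arguments, is homogeneous of degree one, and satisfies $\max(2\lambda,2\sqrt{m\lambda})\le\psi(m,\lambda)\le2\lambda+2\sqrt{m\lambda}$. Chernoff's bound and Lemma 1 of \cite{LM} state that, for $0\le u_j\le1$,
\begin{equation}\label{e:chi}
\Pp\Big(\sum_{j\le m}(Z_j^2-1)>\psi(m,\lambda)\Big)\le e^{-\lambda},\qquad
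\Pp\Big(\sum_ju_j(Z_j^2-1)>2\|u\|\sqrt\lambda+2\lambda\Big)\le e^{-\lambda}.
\end{equation}

Finally, the vectors $\varphi_j(k)=\sqrt{2/K}\cos\{\pi j(k-1/2)/K\}$, $1\le j<K$, are an orthonormal basis of the vectors in $\mathbb R^K$ with zero sum. Their partial sums
\begin{equation}\label{e:cos}
\sum_{l\le k}\varphi_j(l)=\frac{\sqrt{2/K}\,\sin(\pi jk/K)}{2\sin\{\pi j/(2K)\}}
\end{equation}
have numerators that are again orthonormal.

\section{Statistical model and problem formulation}\label{s:model}

We observe $R_i(k/K)$ for $1\le i\le N$ and $0\le k\le K$, where $N,K\ge2$. The following assumption is in force throughout.

\begin{assumption}\label{a:model}
Model \eqref{e:model} holds with independent standard Wiener processes $W_i$ and arbitrary real random variables $g_i$. For some $1\le\tau<N$, we have $\sigma_i=\sigma_{(1)}$ if $i\le\tau$ and $\sigma_i=\sigma_{(2)}$ if $i>\tau$. Both functions are deterministic, positive and square integrable.
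\end{assumption}

Put $\nu_{j,k}=\int_{(k-1)/K}^{k/K}\sigma_{(j)}^2(u)\,du$. The squared returns are
\[
X_{ik}=|R_i(k/K)-R_i((k-1)/K)|^2=e^{2g_i}\nu_{j,k}\,\xi_{ik},\qquad j=1+\I\{i>\tau\},
\]
where the $\xi_{ik}$ are independent $\chi_1^2$ variables. We describe the change of shape by the vector $\delta$ and its cosine coefficients:
\[
\delta_k=\log\frac{\nu_{2,k}}{\nu_{1,k}}-\frac1K\sum_{l=1}^K\log\frac{\nu_{2,l}}{\nu_{1,l}},\qquad
f_j=K^{-1/2}\langle\delta,\varphi_j\rangle,\quad1\le j<K.
\]
Thus $\|f\|^2=K^{-1}\sum_k\delta_k^2$ and $\|\delta\|_\infty\le\sqrt2\sum_j|f_j|$. We test
\[
H_0:\ \delta=0\qquad\text{vs.}\qquad H_A:\ \delta\ne0 .
\]
The hypothesis of constant shape in \cite{KKMWW} says that $\sigma_{(2)}$ is a multiple of $\sigma_{(1)}$, and $H_0$ is its restriction to the grid.

Set $\tau_*=\min(\tau,N-\tau)$. We define the effective sample size $n$, a constant $\kappa$ and the \emph{energy} $\cE$ of the change by
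\[
n_t=\frac{Kt(N-t)}N,\qquad n=n_\tau,\qquad\kappa=\frac{\min(N,K)}{\min(N,K)+2},\qquad\cE=\frac{\kappa n}2\|f\|^2 .
\]
The CUSUM contrasts $c_t(i)=\sqrt{K/n_t}\,(\I\{i>t\}-(N-t)/N)$, $1\le t<N$, are unit vectors in $\mathbb R^N$ with zero sum. With $\omega_t=\log\{t/(N-t)\}$, they satisfy
\begin{equation}\label{e:c}
\|c_t\|_\infty\le\sqrt{K/n_t},\qquad\sum_i|c_t(i)|=2\sqrt{n_t/K},\qquad\langle c_s,c_t\rangle=e^{-|\omega_s-\omega_t|/2}.
\end{equation}
For $\Delta\in\cH$, let $B^\Delta=\Sk(e^\Delta\circ\xi)$.

\begin{lemma}\label{l:inv}
The observable matrix $\widehat B=\Sk(X)$ equals $B^\Delta$, where
\begin{equation}\label{e:Delta}
\Delta_{ik}=\Big(\I\{i>\tau\}-\frac{N-\tau}N\Big)\delta_k,\qquad\text{that is,}\qquad\Delta=\sqrt n\sum_jf_j\,c_\tau\otimes\varphi_j .
\end{equation}
\end{lemma}
\begin{proof}
The ratio $X_{ik}/(e^{\Delta_{ik}}\xi_{ik})$ is a function of $i$ times a function of $k$.
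\end{proof}

\section{Change point tests}\label{s:tests}

Limits are taken along an arbitrary sequence of models in which $NK\to\infty$. All parameters may vary along the sequence unless they are called fixed, so the conclusions are uniform over the classes considered. The numbers $\alpha,\eps\in(0,1)$ are fixed. Put
\[
\LL(x)=\log\log(e^2x),\qquad\Lambda(\tau,m)=\LL(N/\tau_*)+\LL(m).
\]
The results on power use one more condition.

\begin{assumption}\label{a:n}
$(\log n)/\LL(N)\to\infty$.
\end{assumption}

It holds whenever $\tau_*/N$ is bounded away from zero. It only excludes changes with no more than a power of $\log N$ returns on one side.

\subsection{A test of exact size}

Our building blocks are the CUSUM coefficients
\[
y_j(t)=(2\kappa)^{-1/2}\langle\widehat B,c_t\otimes\varphi_j\rangle,\qquad1\le t<N,\quad1\le j<K .
\]
We scan over a time $t$, a bandwidth $m$ and a smoothness $\beta$, on grids of all resolutions $1/q$. An \emph{index} $\iota=(q,a,b,\beta)$ consists of integers $1\le q\le N+K$, $|a|\le2q\log(NK)$ and $0\le b\le2q\log(NK)$, and of a value $\beta\in\{1/q,2/q,\dots,q,\infty\}$. It determines
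\[
t=\Big\lfloor\frac N{1+e^{-a/q}}\Big\rfloor,\qquad m_\iota=\lfloor e^{b/q}\rfloor,\qquad
u_j=\begin{cases}(1-(j/m_\iota)^{2\beta})_+,&\beta<\infty,\\ \I\{j\le m_\iota\},&\beta=\infty.\end{cases}
\]
Indices with $t=0$ or $u=0$ are discarded. Set
\[
Q_\iota=\sum_{j<K}u_j\,y_j(t)^2,\qquad w_\iota=\frac1{20q^6}\{(1+|a|)(1+b)\}^{-1-1/q}.
\]
The sums over $a$, $b$ and $\beta$ contribute factors of at most $3q$, $2q$ and $2q^2$, so $\sum_\iota w_\iota\le1$.

A superscript $0$ marks a statistic computed from $B^0=\Sk(\xi)$, whose law depends on $N$ and $K$ only. Let $p_\iota$ be the function $x\mapsto\Pp(Q^0_\iota\ge x)$ evaluated at $Q_\iota$. Our test is
\begin{equation}\label{e:test}
\text{reject if}\quad\widehat T:=\min_\iota\,p_\iota/w_\iota\le t_\alpha,\qquad\text{where}\quad t_\alpha=\sup\{x:\Pp(\widehat T^0\le x)\le\alpha\}.
\end{equation}
For comparison with \cite{KKMWW}, we also consider the direct analogue of the CUSUM statistic used there,
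\[
\widehat S=\frac1{2\kappa N^2K^2}\sum_{t=1}^N\sum_{k=1}^K\Big(\sum_{i\le t}\sum_{l\le k}(\widehat B_{il}-1)\Big)^2 .
\]

\begin{theorem}\label{t:null}
Suppose that $H_0$ holds.

\noindent(i) For all $N,K\ge2$, the laws of $\widehat T$ and $\widehat S$ depend on $N$ and $K$ only. The test \eqref{e:test} rejects with probability exactly $\alpha$, and $t_\alpha\ge\alpha$.

\noindent(ii) If $N,K\to\infty$, then $\widehat S\overset{d}{\to}\sum_{j,l\ge1}Z_{jl}^2/(\pi^4j^2l^2)$.
\end{theorem}

Below, \emph{the power} is the rejection probability of the test \eqref{e:test}. We first consider the local alternatives of \cite{KKMWW}.

\begin{theorem}\label{t:loc}
Let $\sigma_{(1)},\tilde\sigma:[0,1]\to(0,\infty)$ be fixed continuous functions whose ratio is not constant. Let $\sigma_{(2)}=\sigma_{(1)}+a_N\tilde\sigma$ with $a_N>0$ bounded. Suppose that $K\to\infty$ and that $\tau_*/N$ is bounded away from zero. If $a_N\sqrt{NK}\to\infty$, then the power tends to one. If $a_N\sqrt{NK}$ is bounded and $(g_i)$ is independent of $(W_i)$, then no test of level $\alpha$ has power tending to one.
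\end{theorem}

\subsection{The detection boundary}

We now let the direction and the time of the change vary.

\begin{theorem}\label{t:band}
Suppose that Assumption \ref{a:n} holds and that $f_j=0$ for $j>m$, where $1\le m\le\min(K-1,n^{1/2-\eps})$. If $\cE\to\infty$ and
\[
\cE\ge(1+\eps)\,\psi\big(m,\Lambda(\tau,m)\big),
\]
then the power tends to one.
\end{theorem}

The threshold is asymptotic to $2\Lambda$ if $m=o(\Lambda)$, and to $2\sqrt{m\Lambda}$ if $\Lambda=o(m)$. It is bounded if $m$ and $N/\tau_*$ are. The choice $m=K-1$ puts no restriction on the direction of the change. It is available, for example, if $K\le N^{1-c}$ and $\tau_*\ge cN$.

For smooth changes, define
\begin{equation}\label{e:rho}
\rho_{\beta,L}(n,\lambda)=\bigg(\frac{8(4\beta+1)^{1+1/(2\beta)}}{2\beta+1}\cdot\frac{L^{1/\beta}\lambda}{\kappa^2n^2}\bigg)^{\beta/(4\beta+1)}.
\end{equation}

\begin{theorem}\label{t:sob}
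Suppose that Assumption \ref{a:n} holds and that $(\beta,L)$ stays in a compact subset of $(3/4,\infty)\times(0,\infty)$. If
\[
\sum_jj^{2\beta}f_j^2\le L^2\qquad\text{and}\qquad\|f\|\ge(1+\eps)\,\rho_{\beta,L}\big(n,\Lambda(\tau,n)\big),
\]
then the power tends to one.
\end{theorem}

Neither constant can be improved, even under the stronger assumptions of \cite{KKMWW}. Call a model \emph{regular} if $\sigma_{(1)}$ and $\sigma_{(2)}$ are continuous, and the $g_i$ are i.i.d., bounded, centered, nondegenerate and independent of $(W_i)$.

\begin{theorem}\label{t:low}
Let $\tau_0\le N/2$, and suppose that $n_0=n_{\tau_0}$ satisfies Assumption \ref{a:n}. Consider one of the following two classes of regular models with $\tau_0\le\tau\le N/2$.

\noindent(i) Let $1\le m_1\le m_2\le\min(K-1,n_0^{1/2-\eps})$ be integers with $\lambda:=\LL(N/\tau_0)+\LL(m_2/m_1)\to\infty$. The class consists of the models such that, for some integer $m\in[m_1,m_2]$,
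\[
f_j=0\ \text{ for }j>m\qquad\text{and}\qquad\cE\ge(1-\eps)\,\psi(m,\lambda).
\]
(ii) Fix $3/4<\beta_1<\beta_2$ and $L>0$. Suppose that $K\ge(NK)^{2/(4\beta_1+1)}$, and put $\lambda=\Lambda(\tau_0,NK)$. The class consists of the models such that, for some $\beta\in[\beta_1,\beta_2]$,
\[
\sum_jj^{2\beta}f_j^2\le L^2\qquad\text{and}\qquad\|f\|\ge(1-\eps)\,\rho_{\beta,L}(n,\lambda).
\]
For any tests of level $\alpha$ over the regular models with $\sigma_{(1)}=\sigma_{(2)}$, the infimum of the rejection probability over the class is at most $\alpha+o(1)$.
\end{theorem}

In (i) with $m_1=1$, and in (ii), $\lambda$ is at least as large as the value of $\Lambda$ in Theorem \ref{t:band} or \ref{t:sob}. Hence our test detects the whole class once $1-\eps$ is replaced by $1+\eps$. The same is true in (i) for a single bandwidth $m_1=m_2$ with $\LL(m_2)=o(\lambda)$, and so for every fixed $K$.

The unknown levels and the unknown pattern enter these boundaries only through $\kappa$, which tends to one if $N,K\to\infty$. For fixed $K$, the factor $K/(K+2)$ is familiar from the angular Gaussian distribution \cite{Tyler}. One could also remove the nuisance parameters by centering the rows and columns of $\log X$. The noise variance would then be $\pi^2/2$, in place of our effective variance $2/\kappa$.

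Next we compare with the statistic of \cite{KKMWW},
\[
\widehat S^{(1)}=\frac K{N^2}\sum_{t=1}^N\int_0^1\Big(\sum_{i\le t}\widehat F_i(u)-\frac tN\sum_{i\le N}\widehat F_i(u)\Big)^2du,\qquad
\widehat F_i(u)=\frac{\sum_{k\le Ku}X_{ik}}{\sum_{k\le K}X_{ik}} .
\]
As is typical of Cram\'er--von Mises statistics, it reacts weakly to oscillating changes.

\begin{proposition}\label{p:old}
Fix $\beta\ge1$, $L>0$ and $\theta\in(0,1)$. Let $N,K\to\infty$, $\tau=\lfloor N\theta\rfloor$ and $\sigma_{(1)}\equiv1$. Let $f_m=Lm^{-\beta}$ be the only nonzero coefficient, where $m<K$ and $m/(NK)^{1/(2\beta+2)}\to\infty$. Then $\widehat S^{(1)}$ has the same weak limit as under $H_0$.
\end{proposition}

For $\beta=1$ and a sufficiently fine grid, the test of \cite{KKMWW} therefore misses some changes of size just below $(NK)^{-1/4}$. The test \eqref{e:test} detects all changes in the same Sobolev ball down to a multiple of $(NK)^{-2/5}\LL(NK)^{1/5}$.

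\subsection{Estimation of the change point}

To obtain a rate of estimation, it is enough to work with logarithms. Put $Y_{ij}=K^{-1/2}\sum_k\varphi_j(k)\log X_{ik}$ and
\[
\hat\tau=\operatorname*{argmax}_{1\le t<N}\ \sum_{j<K}j^{-2}\Big(\sum_{i\le t}Y_{ij}-\frac tN\sum_{i\le N}Y_{ij}\Big)^2 .
\]

\begin{theorem}\label{t:est}
If $\tau_*\ge\theta_0N$ and $\delta\ne0$, then for all $N,K\ge2$ and $x>0$,
\[
\Pp(|\hat\tau-\tau|\ge x)\le\frac{C}{xK\sum_jj^{-2}f_j^2},
\]
where $C$ depends on $\theta_0>0$ only. In the setting of Theorem \ref{t:loc}, $(\hat\tau-\tau)/N=O_P(a_N^{-2}/(NK))$, and $\Pp(\hat\tau=\tau)\to1$ if $a_N^2K\to\infty$.
\end{theorem}

\newpage
\appendix
\centerline{\LARGE\bf Proofs and additional information}
\bigskip

Appendix \ref{s:A} gives the Gaussian approximation for a general $\Delta\in\cH$. Appendix \ref{s:B} derives the results of Section \ref{s:tests}, and Appendix \ref{s:C} describes the calibration by simulation.

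\section{Gaussian approximation of the scaled matrix}\label{s:A}

Put $M=\max(N,K)$ and $\eta=M^{-1/2}\log M$. Let $D^\Delta$ be the matrix $e^\Delta\circ\xi$ with each row divided by its mean if $N\ge K$, and with each column divided by its mean if $N<K$. Write $D=D^0$.

Let $V\subset\cH$ be a subspace of dimension $d$, identified with $\mathbb R^d$ by an orthonormal basis, and let $\Pi$ be the orthogonal projection onto $V$. Let $z_{ik}$ be the projection of the matrix that has a one in position $(i,k)$ and zeros elsewhere. Then $\sum_{i,k}\|z_{ik}\|^2=d$. Put $\ell=\max_{i,k}\|z_{ik}\|^2$.

\begin{proposition}\label{p:gauss}
There are absolute constants $c_0,C,M_0$ such that the following holds for $M\ge M_0$. There is an event $\Omega$, with $\Pp(\Omega^c)\le C_pM^{-p}$ for every $p$, on which
\begin{equation}\label{e:BD}
|B^0_{ik}-D_{ik}|\le C\eta D_{ik}\qquad\text{for all }i,k.
\end{equation}
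(a) There is a standard normal vector $Z$ in $V$ with
\[
\E\|(2\kappa)^{-1/2}\Pi B^0-Z\|^2\le Cd(\ell+\eta^2).
\]
(b) If $\Delta\in\cH$ and $\|\Delta\|_\infty\le c_0$, then
\[
\E\big[\I_\Omega\|\Pi(B^\Delta-B^0)-\kappa\Pi\Delta\|^2\big]\le C\|\Delta\|^2(\|\Delta\|_\infty^2+\ell+\eta^2).
\]
(c) Parts (a) and (b) hold without $\eta$ and $\I_\Omega$ for the matrices $D^\Delta$ in place of $B^\Delta$. They hold in the same form for the matrices $e^\Delta\circ\xi$, with $\kappa$ replaced by $1$.
\end{proposition}

By transposition, we may assume in this appendix that $N\ge K$. A single subscript denotes a row. For a positive $x\in\mathbb R^K$, put $\nm(x)=Kx/\sum_kx_k$ and $J(x)=\operatorname{diag}(x)-xx^\top/K$. If $x$ has mean one and $x^{(s)}=\nm(e^{s\gamma}\circ x)$, then differentiation in $s$ gives
\begin{equation}\label{e:path}
x^{(1)}-x=\int_0^1J(x^{(s)})\gamma\,ds,\qquad|\log(x^{(s)}_k/x_k)|\le s\osc\gamma,
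\end{equation}
where $\osc\gamma=\max_k\gamma_k-\min_k\gamma_k$.

The vectors $D_i/K$ are i.i.d.\ Dirichlet$(\frac12,\dots,\frac12)$ and independent of the row sums of $\xi$. With $J_i=J(D_i)$, it follows that
\begin{equation}\label{e:mom}
\begin{gathered}
D=\E[\xi\mid D],\qquad\E D_{ik}D_{il}=\kappa(1+2\I\{k=l\}),\\
\operatorname{Cov}(D_i)=2\E J_i=2\kappa(I_K-\mathbf 1\mathbf 1^\top/K).
\end{gathered}
\end{equation}
By Jensen's inequality, the moments and exponential moments of $D_{ik}$ are at most those of $\xi_{ik}$. Jensen's inequality and the Marcinkiewicz--Zygmund inequality for the $\xi_{ik}$ show that, for deterministic vectors $x_{ik}$ and $p\ge2$,
\begin{equation}\label{e:MZ}
\E\Big\|\sum_{i,k}(D_{ik}-1)x_{ik}\Big\|^p\le C_p\Big(\sum_{i,k}\|x_{ik}\|^2\Big)^{p/2}.
\end{equation}

The following stability bound is of the type given in \cite[Lemma 9]{Landa}, but it needs no bounds on individual entries.

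\begin{lemma}\label{l:stab}
Let $A$ be a positive matrix with row means $1$ and column means $1+e_k$. Suppose that $\|e\|_\infty\le1/64$ and that $N^{-1}\sum_iA_{ik}A_{il}\ge1/8$ for $k\ne l$. Then $\Sk(A)$ has rows $\nm(e^\gamma\circ A_i)$, where $\osc\gamma\le32\|e\|_\infty$ and $\|\gamma\|\le16\|e\|$.
\end{lemma}
\begin{proof}
Sinkhorn's theorem gives the representation, and we may take $\sum_k\gamma_k=0$. Averaging \eqref{e:path} over the rows yields
\[
-e_k=\sum_{l\ne k}\Gamma_{kl}(\gamma_k-\gamma_l),\qquad
\Gamma_{kl}=\frac1{NK}\sum_i\int_0^1A_{ik}^{(s)}A_{il}^{(s)}ds\ge\frac{\Gamma_*}K,
\]
where $\Gamma_*=\frac18\int_0^1\exp(-2s\osc\gamma)\,ds$. Subtract the equation at a minimizer of $\gamma$ from the equation at a maximizer. This gives
\[
2\|e\|_\infty\ge\Gamma_*\osc\gamma=\{1-\exp(-2\osc\gamma)\}/16 .
\]
Hence $\exp(-2\osc\gamma)\ge1/2$, so $\Gamma_*\ge1/16$, and the first bound follows. The second follows from $-\langle e,\gamma\rangle=\sum_{k<l}\Gamma_{kl}(\gamma_k-\gamma_l)^2\ge\Gamma_*\|\gamma\|^2$.
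\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gauss}]
\emph{Step 1: part (c).} The variable $\log\xi_{ik}$ has density proportional to $\exp(x/2-e^x/2)$. Integration by parts in these variables, together with \eqref{e:path} and $D=\E[\xi\mid D]$, gives
\[
\E[(D_i-\mathbf 1)\phi(D_i)]=\E[(\xi_i-\mathbf 1)\phi(D_i)]=2\E[J_i\nabla\phi(D_i)].
\]
Let $\Pi_i$ be the $d\times K$ matrix with columns $z_{ik}$. Since $V\subset\cH$, we have $\Pi_i\mathbf 1=0$. Thus \eqref{e:LNP} applies to $U=(2\kappa)^{-1/2}\Pi D$ with $\Sigma=\kappa^{-1}\sum_i\Pi_iJ_i\Pi_i^\top$, and $\E\Sigma=I_d$ by \eqref{e:mom}. The summands
\[
\Pi_iJ_i\Pi_i^\top=\sum_kD_{ik}z_{ik}z_{ik}^\top-K^{-1}(\Pi_iD_i)(\Pi_iD_i)^\top
\]
are independent. So \eqref{e:MZ} gives
\[
\E\|\Sigma-I_d\|^2\le C\sum_i\Big\{\sum_k\|z_{ik}\|^4+K^{-2}\Big(\sum_k\|z_{ik}\|^2\Big)^2\Big\}\le Cd\ell ,
\]
which proves (a) for $D$.

Next, $\Pi_iJ_i\Delta_i=\sum_kD_{ik}\Delta_{ik}z_{ik}-K^{-1}\langle D_i,\Delta_i\rangle\Pi_iD_i$ has mean $\kappa\Pi_i\Delta_i$. By independence, \eqref{e:MZ} and the Cauchy--Schwarz inequality,
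\begin{equation}\label{e:lin}
\E\Big\|\sum_i\Pi_iJ_i\Delta_i-\kappa\Pi\Delta\Big\|^2\le C\ell\|\Delta\|^2 .
\end{equation}
Put $H_{ik}=D_{ik}(|\Delta_{ik}|+K^{-1}\sum_lD_{il}|\Delta_{il}|)$, and note that $\E\|H\|^2\le C\|\Delta\|^2$. By \eqref{e:path}, the entries of $D_i^\Delta-D_i-J_i\Delta_i$ are bounded by $C\|\Delta\|_\infty H_{ik}$. With \eqref{e:lin}, this proves (b) for $D^\Delta$. For $e^\Delta\circ\xi$, the same computations apply with $\xi$ in place of $D$ and with $J_i=\operatorname{diag}(\xi_i)$.

\emph{Step 2: part (a).} Let $\Omega$ be the event that, for all $k\ne l$,
\[
\Big|\frac1N\sum_iD_{ik}-1\Big|\le\eta,\qquad\frac1N\sum_iD_{ik}D_{il}\ge\frac14,\qquad\frac1N\sum_iD_{ik}^3\le16 .
\]
The three averages have means $1$, $\kappa\ge1/2$ and at most $15$. We apply Bernstein's inequality to the first, and Markov's inequality with moments of high order to the other two. A union bound over at most $N^2$ pairs gives $\Pp(\Omega^c)\le C_pN^{-p}$. Lemma \ref{l:stab} with $A=D$ gives \eqref{e:BD}.

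The entries of $G=B^0-D$ are bounded by $K\le N$, so $\E G_{ik}^2\le C\eta^2$. The law of $G$ is invariant under permutations of the rows and of the columns. Hence $\E G_{ik}G_{i'k'}$ depends only on whether $i=i'$ and whether $k=k'$. It follows that $\E\langle G,A\rangle^2=s^2\|A\|^2$ for all $A\in\cH$, with a single number $s^2$. Summing over an orthonormal basis of $\cH$ gives $(N-1)(K-1)s^2\le\E\|G\|^2\le CNK\eta^2$. Therefore $\E\|\Pi G\|^2=ds^2\le Cd\eta^2$, and (a) follows from Step 1.

\emph{Step 3: part (b).} We work on $\Omega$. Let $A$ have rows $\nm(e^{\Delta_i}\circ B_i^0)$, so that $B^\Delta=\Sk(A)$. By \eqref{e:BD} and \eqref{e:path},
\begin{equation}\label{e:A}
A_i=B_i^0+J_i\Delta_i+r_i,\qquad|r_{ik}|\le C(\|\Delta\|_\infty+\eta)H_{ik}.
\end{equation}
Also $|\log(A_{ik}/B^0_{ik})|\le2\|\Delta\|_\infty$. So Lemma \ref{l:stab} applies to $A$ if $c_0$ is small and $M_0$ is large. Its column errors are $e=N^{-1}\sum_i(J_i\Delta_i+r_i)$.

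The vectors $J_i\Delta_i$ are independent, their means $\kappa\Delta_i$ sum to zero, and $\|J_i\Delta_i\|\le\|H_i\|$. Thus $\E\|\sum_iJ_i\Delta_i\|^2\le C\|\Delta\|^2$. Since $\|\sum_ir_i\|^2\le N\|r\|^2$ and $N^{-1}\le\eta^2$,
\begin{equation}\label{e:e}
\E[\I_\Omega N\|e\|^2]\le C\|\Delta\|^2(\|\Delta\|_\infty^2+\eta^2).
\end{equation}
Let $\gamma$ be given by Lemma \ref{l:stab}. By \eqref{e:path} and Jensen's inequality,
\[
|B^\Delta_{ik}-A_{ik}|^2\le CD_{ik}^2\Big(\gamma_k^2+K^{-1}\sum_lD_{il}\gamma_l^2\Big).
\]
The third condition in $\Omega$ and H\"older's inequality now give $\|B^\Delta-A\|^2\le CN\|\gamma\|^2\le CN\|e\|^2$. Together with \eqref{e:lin}--\eqref{e:e}, this proves (b).
\end{proof}

Large changes will be reduced to small ones by monotonicity.

\begin{lemma}\label{l:mono}
For $\Delta\in\cH$, the function $s\mapsto\langle B^{s\Delta},\Delta\rangle$ is nondecreasing.
\end{lemma}
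\begin{proof}
The matrix $B^{s\Delta}-B^{s'\Delta}$ lies in $\cH$, and $\log B^{s\Delta}-\log B^{s'\Delta}-(s-s')\Delta$ is orthogonal to $\cH$. Hence
\[
(s-s')\langle B^{s\Delta}-B^{s'\Delta},\Delta\rangle=\langle B^{s\Delta}-B^{s'\Delta},\log B^{s\Delta}-\log B^{s'\Delta}\rangle\ge0.\qedhere
\]
\end{proof}

\section{Proofs of the results of Section \ref{s:tests}}\label{s:B}

\subsection{Proof of Theorem \ref{t:null} (behavior under the null hypothesis)}

(i) By Lemma \ref{l:inv}, $\widehat B=B^0$. Consider the map that sends a positive matrix $B$ with unit row and column means to the projection of $\log B$ onto $\cH$. It is a smooth map between spaces of equal dimension, so it sends null sets to null sets. It sends $B^0$ to the projection of $\log\xi$, which has a density. Hence $B^0$ has a density on $\mathbf 1\mathbf 1^\top+\cH$.

Consequently each $p_\iota$ is uniform on $[0,1]$, and $\widehat T$ has no atoms. The size is therefore $\alpha$. Since $\Pp(\widehat T\le\alpha)\le\alpha\sum_\iota w_\iota\le\alpha$, we have $t_\alpha\ge\alpha$.

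(ii) Let $U_{jl}$ be the coefficients of $(2\kappa)^{-1/2}B^0$ in the product cosine basis of $\cH$. By \eqref{e:cos},
\[
\widehat S=\sum_{j<N}\sum_{l<K}\frac{U_{jl}^2}{16N^2K^2\sin^2\{\pi j/(2N)\}\sin^2\{\pi l/(2K)\}} .
\]
The coefficient of $U_{jl}^2$ is at most $(4jl)^{-2}$ and converges to $(\pi^2jl)^{-2}$. A subspace spanned by $d$ of the basis matrices has $\ell\le4d/(NK)$. By Proposition \ref{p:gauss}(a), $\E U_{jl}^2\le C$, and any fixed finite set of the $U_{jl}$ converges to independent standard normal variables. Truncating the sum completes the proof.\qed

\subsection{Proofs of Theorems \ref{t:loc}--\ref{t:sob} (behavior under the alternative)}

In this subsection Assumption \ref{a:n} holds, so $n\to\infty$ and $\log N=n^{o(1)}$. Since $M\ge\sqrt n$, we have $\eta\le Cn^{-1/4}\log n$. The test rejects as soon as $p_\iota\le\alpha w_\iota$ for one index. It suffices to prove each claim along a further subsequence of any given subsequence.

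For a fixed $q$, call an index \emph{matched} if $a=\lceil q\omega_\tau\rceil$. Then $\omega_\tau\le\omega_t\le\omega_\tau+1/q$, so $\langle c_t,c_\tau\rangle^2\ge e^{-1/q}$ and $n_t\ge n/e$. Moreover, $1+|a|\le q\log(e^2N/\tau_*)$ and $1+b\le q\log(e^2m_\iota)$. Hence
\begin{equation}\label{e:lam}
\lambda_\iota:=\log\frac2{\alpha w_\iota}\le(1+1/q)\Lambda(\tau,m_\iota)+C_q .
\end{equation}
For an integer $m\le n$, the choice $b=\lceil q\log m\rceil$ gives $m\le m_\iota\le e^{1/q}m$. Put
\[
\cE_\iota=\frac{\kappa n}2\langle c_t,c_\tau\rangle^2\sum_{j<K}u_jf_j^2 .
\]

\begin{lemma}[small changes]\label{l:small}
Fix $q$ and $\eps'\in(0,1)$. Suppose that there are matched indices with $m_\iota\le n^{1/2-\eps'}$ such that
\[
\|\delta\|_\infty\to0,\qquad\|\delta\|_\infty\le C\sqrt{m_\iota}\,\|f\|,\qquad\cE\le C\cE_\iota,\qquad\cE_\iota/\sqrt{m_\iota}\to\infty,
\]
and, eventually,
\begin{equation}\label{e:quant}
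\Pp\Big(\sum_{j<K}u_j(Z_j^2-1)>(1-\eps')\cE_\iota\Big)\le e^{-\lambda_\iota}.
\end{equation}
Then the power tends to one.
\end{lemma}
\begin{proof}
Write $m=m_\iota$ and $\bar u=\sum_{j<K}u_j\le m$. Let $V$ be spanned by the $c_t\otimes\varphi_j$ with $j\le\min(m,K-1)$. By \eqref{e:c}, $\ell\le Cm/n$, so eventually $m(\ell+\eta^2)\le n^{-\eps'/2}$. The statistic $\sqrt{Q_\iota}$ is a $1$-Lipschitz function of $y=(2\kappa)^{-1/2}\Pi\widehat B$.

Put $x=\{\bar u+(1-\eps')\cE_\iota\}^{1/2}$. By \eqref{e:lam}, $e^{\lambda_\iota}=n^{o(1)}$. Proposition \ref{p:gauss}(a) and \eqref{e:quant} give, eventually,
\[
\Pp\big(\sqrt{Q_\iota^0}>x+1\big)\le e^{-\lambda_\iota}+Cn^{-\eps'/2}\le\alpha w_\iota .
\]
So the test rejects if $\sqrt{Q_\iota}>x+1$.

By \eqref{e:Delta} and Proposition \ref{p:gauss}, $y=\mu+Z+r$, where $\mu_j=\sqrt{\kappa n/2}\,\langle c_t,c_\tau\rangle f_j$ and
\[
\|r\|=o_P(1)+O_P\big(\sqrt{\cE}\,(\|\delta\|_\infty+\sqrt\ell+\eta)\big).
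\]
Let $\zeta=\min(\sqrt{\cE_\iota},\cE_\iota/\sqrt m)$, which tends to infinity. Clearly $\|r\|=o_P(\sqrt{\cE_\iota})$. Also $\sqrt m\,\|r\|=o_P(\cE_\iota)$, because $\sqrt{m\cE}\,\|\delta\|_\infty\le Cm\cE/\sqrt n=o(\cE_\iota)$ and $m(\ell+\eta^2)\to0$. Hence $\|r\|=o_P(\zeta)$.

The sum $\sum_ju_j(\mu_j+Z_j)^2$ has mean $\bar u+\cE_\iota$ and variance at most $2m+4\cE_\iota=o(\cE_\iota^2)$. With probability tending to one, it exceeds $\bar u+(1-\eps'/2)\cE_\iota$. Its square root then exceeds $x$ by at least $\eps'\cE_\iota/(4\sqrt{m+\cE_\iota})\ge\eps'\zeta/6$. Therefore $\Pp(\sqrt{Q_\iota}>x+1)\to1$.
\end{proof}

\begin{lemma}[large changes]\label{l:large}
Suppose that $\|\delta\|_\infty\ge c$. Let $\delta'$ lie in the span of $\varphi_1,\dots,\varphi_m$, where $m\le\min(K-1,n^{1/2-\eps'})$ for a fixed $\eps'>0$. Suppose that either

(a) $\delta'=\delta$, or

(b) $\|f\|\ge c$, $\|\delta\|_\infty\le C$ and $\|\delta-\delta'\|_\infty\to0$.

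\noindent Then the power tends to one.
\end{lemma}
\begin{proof}
Take $q=\tau_*+2$, $a=\lceil q\omega_\tau\rceil$, $b=\lceil q\log m\rceil$ and $\beta=\infty$. Then $t=\tau$, because $\omega_{\tau+1}-\omega_\tau\ge1/(\tau_*+1)$, with $\omega_N=\infty$. Since $\tau_*\le n$, we have $w_\iota\ge n^{-C}$. Let $V$ be defined from this index as in the previous proof.

We first bound the critical value. By \eqref{e:MZ}, $\|\Pi D\|$ has $L^p$ norm at most $C_p\sqrt m$. On $\Omega$, \eqref{e:BD} gives
\[
\|\Pi(B^0-D)\|\le C\eta\Big\{\sum_k\Big(\sum_i|c_\tau(i)|D_{ik}\Big)^2\Big\}^{1/2}.
\]
By \eqref{e:c}, the right side has $L^p$ norm at most $C_p\eta\sqrt n\le C_pn^{1/4}\log n$. As $p$ is arbitrary, $\Pp(\sqrt{Q_\iota^0}>n^{1/4+\eps'/4})$ decays faster than any power of $n$. So eventually the test rejects if $\sqrt{Q_\iota}>n^{1/4+\eps'/4}$.

In both cases, $\|\delta\|_\infty\le Cn^{1/4-\eps'/2}\|f\|$. Choose $s\to0$ with $s\ge1/\log n$ and $\|\delta-\delta'\|_\infty=o(s)$, and put $\widetilde\Delta=s\Delta/\|\delta\|_\infty$. Then $\|\widetilde\Delta\|_\infty\to0$ and $\|\widetilde\Delta\|\ge cn^{1/4+\eps'/2}/\log n$. The line spanned by $\Delta$ has $\ell=\|\Delta\|^2_\infty/\|\Delta\|^2\to0$. Lemma \ref{l:mono} and Proposition \ref{p:gauss}, applied to this line, give
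\[
\langle B^\Delta,\Delta\rangle\ge\langle B^{\widetilde\Delta},\Delta\rangle=\kappa\|\Delta\|\,\|\widetilde\Delta\|\,(1+o_P(1)).
\]
Let $\Delta'\in V$ be defined by \eqref{e:Delta} with $\delta'$ in place of $\delta$. The rows of $B^\Delta$ are positive and sum to $K$, so
\[
|\langle B^\Delta,\Delta-\Delta'\rangle|\le2n\|\delta-\delta'\|_\infty=o(\|\Delta\|\,\|\widetilde\Delta\|).
\]
Also $\|\Delta'\|/\|\Delta\|\to1$. With probability tending to one, therefore,
\[
\sqrt{Q_\iota}\ge(2\kappa)^{-1/2}\langle B^\Delta,\Delta'\rangle/\|\Delta'\|\ge c\|\widetilde\Delta\|>n^{1/4+\eps'/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loc}]
We may assume that $a_N\to a_\infty\ge0$. Let $\Psi$ be the function $2a_\infty^{-1}\log(1+a_\infty\tilde\sigma/\sigma_{(1)})$, read as $2\tilde\sigma/\sigma_{(1)}$ if $a_\infty=0$, minus its integral. It is continuous and not identically zero. Uniform continuity gives
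\begin{equation}\label{e:Psi}
\max_k|\delta_k/a_N-\Psi(k/K)|\to0,\qquad f_j/a_N\to\sqrt2\int_0^1\Psi(u)\cos(\pi ju)\,du .
\end{equation}

If $a_\infty>0$, apply Lemma \ref{l:large}(b) with $m=\min(K-1,\lfloor n^{1/4}\rfloor)$. For $\delta'$, take the Fej\'er mean of order $m$ of the cosine series of $a_\infty\Psi$, evaluated at the points $(k-1/2)/K$.

If $a_\infty=0$, take a matched index with $q=1$ and $\beta=\infty$. Fix $b$ so large that the limit of $f_j/a_N$ is nonzero for some $j\le m_\iota$. Then $\|f\|$ and $\|\delta\|_\infty$ have order $a_N$, both $\cE$ and $\cE_\iota$ have order $NKa_N^2\to\infty$, and $\lambda_\iota$ is bounded. So Lemma \ref{l:small} applies.

For the converse, compare with the model that has $\sigma_{(2)}=\sigma_{(1)}$ and the same $g_i$. Given $(g_i)$, the returns are independent centered normal variables in both models, with variance ratios $1+O(a_N)$. The Kullback--Leibler divergences are thus $O(NKa_N^2)$ in both directions. If they are bounded, a test of level $\alpha<1$ cannot have power tending to one.
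\end{proof}

\begin{proof}[Proof of Theorem \ref{t:band}]
If $\|\delta\|_\infty\ge c$, use Lemma \ref{l:large}(a). Suppose that $\|\delta\|_\infty\to0$. Take a matched index with $\beta=\infty$ and $m\le m_\iota\le e^{1/q}m$, where $e^{3/q}<1+\eps$. Then $\cE_\iota\ge e^{-1/q}\cE$ and $\|\delta\|_\infty\le\sqrt{2m}\,\|f\|$.

If $\Lambda=\Lambda(\tau,m)$ is bounded, so are $m_\iota$ and $\lambda_\iota$, and Lemma \ref{l:small} applies because $\cE\to\infty$. If $\Lambda\to\infty$, then $\cE/\sqrt m\ge2\sqrt\Lambda\to\infty$, and eventually $\lambda_\iota\le e^{2/q}\Lambda$ by \eqref{e:lam}. By the homogeneity of $\psi$,
\[
\psi(m_\iota,\lambda_\iota)\le e^{2/q}\psi(m,\Lambda)\le e^{3/q}(1+\eps)^{-1}\cE_\iota .
\]
So \eqref{e:chi} gives \eqref{e:quant} for a small $\eps'$, and Lemma \ref{l:small} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sob}]
By the Cauchy--Schwarz inequality, $\sum_{j>m}|f_j|\le CLm^{1/2-\beta}$ for $m\ge1$. If $\|f\|\ge c$, apply Lemma \ref{l:large}(b), with $\delta'$ the expansion of $\delta$ truncated at $\min(K-1,\lfloor n^{1/4}\rfloor)$.

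Suppose that $\|f\|\to0$, and put
\begin{equation}\label{e:m}
m=\Big(\frac{(4\beta+1)L^2}{\|f\|^2}\Big)^{1/(2\beta)},\qquad I_\beta=\int_0^1(1-x^{2\beta})^2dx=\frac{8\beta^2}{(2\beta+1)(4\beta+1)} .
\end{equation}
Then $m\to\infty$ and $m\le Cn^{2/(4\beta+1)}$, where the exponent is bounded away from $1/2$. Also
\[
\|\delta\|_\infty\le C(\sqrt m\,\|f\|+Lm^{1/2-\beta})\le C\sqrt m\,\|f\|\to0 .
\]
By \eqref{e:rho}, the equation $\|f\|=\rho_{\beta,L}(n,\lambda)$ is equivalent to
\begin{equation}\label{e:bal}
\frac{4\beta}{4\beta+1}\,\cE=2\sqrt{mI_\beta\lambda}.
\end{equation}
The ratio $\cE/\sqrt m$ is proportional to $\|f\|^{2+1/(2\beta)}$. So under our hypothesis, with $\lambda=\Lambda(\tau,n)\to\infty$, the left side of \eqref{e:bal} is at least $(1+\eps)^2$ times the right side.

Take a matched index with smoothness $\beta'=\lceil q\beta\rceil/q$ and $m\le m_\iota\le e^{1/q}(m+1)$. Then $u_j\ge1-(j/m)^{2\beta}$ for all $j$, and $\|u\|^2\le m_\iota I_{\beta'}$. Therefore
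\[
\sum_ju_jf_j^2\ge\|f\|^2-L^2m^{-2\beta}=\frac{4\beta}{4\beta+1}\|f\|^2,\qquad\cE_\iota\ge2e^{-1/q}(1+\eps)^2\sqrt{mI_\beta\lambda}.
\]
Eventually $\lambda_\iota\le e^{2/q}\lambda$. Moreover $\lambda_\iota=o(\cE_\iota)$, because $\cE\ge cn^{1/(4\beta+1)}$. For a large fixed $q$ and a small $\eps'$, we obtain $2\|u\|\sqrt{\lambda_\iota}+2\lambda_\iota\le(1-\eps')\cE_\iota$ eventually. So \eqref{e:chi} gives \eqref{e:quant}, and Lemma \ref{l:small} applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:low} (lower bounds)}

Passing to a subsequence, we may assume that $\min(N,K)\to\infty$ or that one of $N,K$ is fixed. In the first case, put $Y^\Delta=e^\Delta\circ\xi$ and $\bar\kappa=1$. In the second, put $Y^\Delta=D^\Delta$ and $\bar\kappa=\kappa$. In both cases $\kappa/\bar\kappa\to1$. Let $\Pp_\Delta$ be the law of $Y^\Delta$, let $\E_0$ be the expectation under $\Pp_0$, and define
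\[
\cL_\Delta=\frac{d\Pp_\Delta}{d\Pp_0}(Y),\qquad\widetilde\cL_\Delta=\exp\Big(\frac12\langle\Delta,Y-\mathbf 1\mathbf 1^\top\rangle-\frac{\bar\kappa}4\|\Delta\|^2\Big).
\]

\begin{lemma}\label{l:lan}
If $\Delta\in\cH$ and $\sum_{i,k}|\Delta_{ik}|^3\to0$, then $\E_0\widetilde\cL_\Delta\to1$ and $\E_0|\cL_\Delta-\widetilde\cL_\Delta|\to0$.
\end{lemma}
\begin{proof}
The matrix $Y$ consists of independent blocks of a fixed size. These are single entries in the first case, and rows or columns of length $k_0=\min(N,K)$ in the second. Both $\cL_\Delta$ and $\widetilde\cL_\Delta$ factor over the blocks. For a block $y$ with parameter $x$, the factor $\cL_x$ is
\[
\exp\{-x/2+y(1-e^{-x})/2\}\qquad\text{or}\qquad\Big(k_0^{-1}\sum_ly_le^{-x_l}\Big)^{-k_0/2},
\]
respectively. The latter is the angular Gaussian density \cite{Tyler}, in which we have used $\sum_lx_l=0$.

In both cases, $\cL_x$ and $\widetilde\cL_x$ equal $1+\frac12\langle x,y-\mathbf 1\rangle$ to first order in $x$. By \eqref{e:mom}, or directly for a single entry, this linear term has variance $\bar\kappa\|x\|^2/2$. For small $x$, the derivatives up to order three of $\cL_x$, $\widetilde\cL_x$ and their square roots are bounded by $C\exp(\|y\|_\infty/8)$, which is square integrable. Taylor's formula gives
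\[
\E_0\widetilde\cL_x=1+O(\|x\|^3),\qquad\E_0(\cL_x^{1/2}-\widetilde\cL_x^{1/2})^2=O(\|x\|^4).
\]
Hence $\E_0(\cL_x\widetilde\cL_x)^{1/2}=1+O(\|x\|^3)$. Multiplying over the blocks, we find that $\E_0\widetilde\cL_\Delta\to1$ and $\E_0(\cL_\Delta\widetilde\cL_\Delta)^{1/2}\to1$. So $\E_0(\cL_\Delta^{1/2}-\widetilde\cL_\Delta^{1/2})^2\to0$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent\emph{Step 1: the priors.} We construct a family $\mathcal S$ of pairs $s=(\tau,m)$. Each pair carries a law $\mathbb Q_s$ of a vector $\mu\in\mathbb R^m$, and $\mu$ defines the change
\[
\Delta=\sqrt{2/\bar\kappa}\,\sum_{j\le m}\mu_j\,c_\tau\otimes\varphi_j,\qquad\text{with}\quad\cE=(\kappa/\bar\kappa)\|\mu\|^2 .
\]
All estimates below are uniform in $s$. Note that $n=n_\tau\ge n_0$, $\lambda\to\infty$ and $\lambda=O(\log n_0)$. Put $h=\lceil\exp\sqrt\lambda\,\rceil$. The times are $\tau_0,\tau_0h,\tau_0h^2,\dots$, up to $N/2$. Along a further subsequence, one of three cases holds.

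\emph{Class (i), $m_2$ bounded.} Take $m=m_2$ and the deterministic vector $\mu=(\sqrt{v_1},0,\dots,0)$, where $v_1=(2-\eps)\lambda$. Here $\psi(m,\lambda)\sim2\lambda$.

\emph{Class (i), $m_2\to\infty$.} Let $m$ run through $m_3,m_3h,m_3h^2,\dots$, up to $m_2$, where $m_3=\max(m_1,\lceil\sqrt{m_2}\,\rceil)$. Take independent $\mu_j\sim N(0,v_j)$ with $v_j=(1-\eps/2)\psi(m,\lambda)/m$.

\emph{Class (ii).} Write $\rho=\rho_{\beta,L}(n,\lambda)$, and let $m(\beta)$ be given by \eqref{e:m} with $\|f\|=\rho$. It is continuous in $\beta$ and has order $(n^2/\lambda)^{1/(4\beta+1)}$, so it is eventually less than $K$. Since $n\ge K/2$, the values of $\log m(\beta)$ cover an interval of length at least $c\log(NK)$. Let $m$ run through the powers of $h$ in the range of $m(\cdot)$, each with a corresponding $\beta$. Take independent $\mu_j\sim N(0,v_j)$ with
\[
v_j=(2-\eps)\sqrt{\lambda/(mI_\beta)}\,\{1-(j/m)^{2\beta}\}.
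\]
Riemann sums and \eqref{e:bal} give $\sum_jv_j\sim(1-\eps/2)\kappa n\rho^2/2$ and $\sum_jj^{2\beta}v_j\sim(1-\eps/2)\kappa nL^2/2$.

\smallskip
In all three cases, for some fixed $\eps'>0$,
\begin{equation}\label{e:S}
|\mathcal S|\ge ce^\lambda/\lambda,\qquad m\le n^{1/2-\eps'},\qquad\max_jv_j\le C\lambda/\sqrt m .
\end{equation}
In the two Gaussian cases, $m\to\infty$ and
\begin{equation}\label{e:KL}
\frac12\sum_j\{v_j-\log(1+v_j)\}\le(1-\eps/2)\lambda,\qquad\sum_jv_j^2=o(\lambda^2).
\end{equation}
For class (i), this follows from \eqref{e:psi}, convexity and the upper bound on $\psi$. For class (ii), it follows from $v-\log(1+v)\le v^2/2$ and $\sum_jv_j^2\le(2-\eps)^2\lambda$.

Let $\mathcal G_s$ be the set of those $\mu$ for which the change belongs to the class, $\|\mu\|^2\le2\sum_jv_j$, and $\sum_{i,k}|\Delta_{ik}|^3\le n_0^{-1/10}$. By Chebyshev's inequality, the first two conditions hold with probability tending to one. By \eqref{e:c}, $\E\Delta_{ik}^2\le C\sum_jv_j/n$. Hence
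\[
\E\sum_{i,k}|\Delta_{ik}|^3\le Cn^{-1/2}\Big(\sum_jv_j\Big)^{3/2}\le C\lambda^{3/2}n^{-1/8},
\]
and so $\mathbb Q_s(\mathcal G_s)\to1$. Put
\[
\cL_s=\int_{\mathcal G_s}\cL_\Delta\,d\mathbb Q_s,\qquad\widetilde\cL_s=\int_{\mathcal G_s}\widetilde\cL_\Delta\,d\mathbb Q_s,\qquad\cL_s^*=\int\widetilde\cL_\Delta\,d\mathbb Q_s\ge\widetilde\cL_s .
\]
Then $\E_0\cL_s\to1$, and $\E_0|\cL_s-\widetilde\cL_s|\to0$ by Lemma \ref{l:lan}.

\medskip
\noindent\emph{Step 2: truncation.} Let $A_s=\{\log\cL_s^*\le(1-\eps/4)\lambda\}$. We claim that $\E_0[\cL_s\I_{A_s^c}]\to0$. This expectation is the probability of $\{\mu\in\mathcal G_s\}\cap A_s^c$ when $\mu\sim\mathbb Q_s$ and $Y=Y^\Delta$.

Put $U_j=(2\bar\kappa)^{-1/2}\langle Y,c_\tau\otimes\varphi_j\rangle$, so that $\widetilde\cL_\Delta=\exp(\langle\mu,U\rangle-\|\mu\|^2/2)$. For $\mu\in\mathcal G_s$, we have $\|\mu\|^2\le C\lambda\sqrt m$ and $\|\Delta\|_\infty^2\le Cm\|\mu\|^2/n$. Proposition \ref{p:gauss}(c), with $\ell\le2m/n$, gives $U=\mu+Z+r$. Here $Z$ is standard normal and independent of $\mu$, and on $\mathcal G_s$,
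\[
\E[\|r\|^2\mid\mu]\le C\lambda^2m^2/n\to0 .
\]
In the deterministic case, it follows that $\log\cL_s^*=(1-\eps/2)\lambda+O_P(\sqrt\lambda)$. In the Gaussian cases,
\[
\log\cL_s^*=\frac12\sum_j\Big\{\frac{v_j}{1+v_j}U_j^2-\log(1+v_j)\Big\}.
\]
With $\mu+Z$ in place of $U$, this has mean at most $(1-\eps/2)\lambda$ and variance $o(\lambda^2)$, by \eqref{e:KL}. On $\mathcal G_s$, the term $r$ changes it by at most
\[
\|r\|\Big\{\sum_j\frac{v_j^2}{(1+v_j)^2}(\mu_j+Z_j)^2\Big\}^{1/2}+\|r\|^2=o_P(\lambda).
\]
This proves the claim.

\medskip
\noindent\emph{Step 3: the second moment.} Let $s\ne s'$ and $\varrho=\langle c_\tau,c_{\tau'}\rangle$. Then $\widetilde\cL_\Delta\widetilde\cL_{\Delta'}=\exp(\varrho\langle\mu,\mu'\rangle)\widetilde\cL_{\Delta+\Delta'}$, where the shorter vector is padded with zeros. By Lemma \ref{l:lan},
\[
\E_0\widetilde\cL_s\widetilde\cL_{s'}\le(1+o(1))\iint\exp(\varrho\langle\mu,\mu'\rangle)\,d\mathbb Q_s\,d\mathbb Q_{s'} .
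\]
If $\tau\ne\tau'$, then $\varrho\le h^{-1/2}$ by \eqref{e:c}. Otherwise $m$ and $m'$ differ by a factor of at least $h$. In the deterministic case, the integral is at most $\exp(2\lambda h^{-1/2})\to1$. In the Gaussian cases, it equals $\prod_j(1-\varrho^2v_jv_j')^{-1/2}$. This also tends to one, because by \eqref{e:S},
\[
\varrho^2\sum_jv_jv_j'\le C\lambda^2\varrho^2\Big\{\frac{\min(m,m')}{\max(m,m')}\Big\}^{1/2}\le C\lambda^2h^{-1/2}\to0 .
\]
Thus $\mathcal M=|\mathcal S|^{-1}\sum_s\widetilde\cL_s\I_{A_s}$ satisfies $\E_0\mathcal M\to1$ and
\[
\E_0\mathcal M^2\le C|\mathcal S|^{-1}e^{(1-\eps/4)\lambda}+1+o(1)=1+o(1).
\]
So $\E_0|\mathcal M-1|\to0$. By Steps 1 and 2, $|\mathcal S|^{-1}\sum_s\cL_s\to1$ in $L^1(\Pp_0)$ as well. Hence there is a mixture of laws $\Pp_\Delta$, over changes in the class, whose total variation distance from $\Pp_0$ tends to zero.

\medskip
\noindent\emph{Step 4: return to the data.} For $\Delta$ as above and $\gamma\in\mathbb R^K$, choose continuous $\sigma_{(1)},\sigma_{(2)}$ such that $X_{ik}=e^{2g_i+\gamma_k+\Delta_{ik}}\xi_{ik}$, with $\sigma_{(1)}=\sigma_{(2)}$ if $\Delta=0$. Let the $g_i$ be i.i.d.\ and independent of $(W_i)$. The signs of the returns are then fair coin tosses independent of $X$, so they can be ignored.

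If $\min(N,K)\to\infty$, take $\gamma=0$ and $g_i$ uniform on $[-1,1]$. Then $X$ is obtained from $Y^\Delta$ by a randomization that does not depend on $\Delta$.

If $K$ is fixed, take $\gamma=0$ and $g_i$ uniform on $[-G,G]$. The matrix $X$ is determined by $D^\Delta$ and the vector of logarithms of its row means. This vector is $2g$ plus a shift that is a function of $\xi$ and $\Delta$. Let $G\to\infty$ with $N$ and $K$ held fixed. By dominated convergence, omitting the shift changes the joint law by a vanishing amount in total variation, both for $\Delta=0$ and for the mixture.

If $N$ is fixed, take $g_i$ uniform on $[-1,1]$ and give $\gamma$ the uniform prior on $[-G,G]^K$. The preceding argument then applies to the columns of $(e^{\gamma_k+\Delta_{ik}}\xi_{ik})$.

In each case, if $G$ grows fast enough along the sequence, the data are within $o(1)$ in total variation of a randomization of $Y^\Delta$ that does not depend on $\Delta$. By Step 3, a mixture of regular null models and a mixture of models in the class are at total variation distance $o(1)$. The average rejection probability under the latter is thus at most $\alpha+o(1)$.\qed

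\subsection{Proofs of Proposition \ref{p:old} and Theorem \ref{t:est}}

\begin{proof}[Proof of Proposition \ref{p:old}]
Couple the model with the null model through the same $\xi$, and let $\Phi_i$ be the difference of the two versions of $\widehat F_i$. Then $\Phi_i=0$ for $i\le\tau$. For $i>\tau$, put $x_i=\nm(\xi_i)$. Since $\|\delta\|_\infty\le\sqrt2f_m$, formula \eqref{e:path} gives
\[
\Phi_i(u)=\frac1K\sum_{k\le Ku}x_{ik}\delta_k-\Big(\frac1K\sum_{k\le Ku}x_{ik}\Big)\frac{\langle x_i,\delta\rangle}K+O(f_m^2),
\]
with a deterministic bound on the remainder.

The Dirichlet moments \eqref{e:mom} hold for $x_i$ with $K/(K+2)$ in place of $\kappa$. So the leading part of $\Phi_i(u)$ has variance $O(f_m^2/K)$. Its mean is $(K+2)^{-1}\sum_{k\le Ku}\delta_k$, which is $O(f_m/m)$ by \eqref{e:cos}.

The square root of $\widehat S^{(1)}$ is a seminorm of $(\widehat F_1,\dots,\widehat F_N)$. By independence, the squared seminorm of $(\Phi_1,\dots,\Phi_N)$ has expectation at most
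\[
C\{NK(f_m^2m^{-2}+f_m^4)+f_m^2\}\le C(NKm^{-2\beta-2}+m^{-2\beta})\to0 .
\]
The null version converges weakly by Theorem 4.1 of \cite{KKMWW}, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
The argument is the standard one for CUSUM estimators. We may assume that $1\le x\le N$. The vectors $(Y_{ij}/j)_{j<K}$ do not involve $g_i$ and are independent over $i$. Their total variance is at most $C/K$, and their mean jumps after day $\tau$ by $\bar f=(f_j/j)_{j<K}$.

Their CUSUM is $S_t=-d_t\bar f+G_t$, where $G_t$ is the CUSUM of the centered vectors and $d_t=\min(t,\tau)\{N-\max(t,\tau)\}/N$. We have $d_\tau-d_t\ge\theta_0|t-\tau|$ and $d_\tau\ge\theta_0N/2$. Suppose that $t\ne\tau$ and
\[
\|G_t-G_\tau\|\le\theta_0|t-\tau|\,\|\bar f\|/3,\qquad\|G_t+G_\tau\|\le d_\tau\|\bar f\|/3 .
\]
Then
\[
\|S_\tau\|^2-\|S_t\|^2=\langle S_\tau-S_t,S_\tau+S_t\rangle\ge\tfrac29(d_\tau^2-d_t^2)\|\bar f\|^2>0,
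\]
so $\hat\tau\ne t$. By the H\'ajek--R\'enyi inequality, the first bound fails for some $t$ with $|t-\tau|\ge x$ with probability at most $C/(xK\|\bar f\|^2)$. By Kolmogorov's inequality, the second fails for some $t$ with probability at most $C/(NK\|\bar f\|^2)$. This proves the inequality.

In the setting of Theorem \ref{t:loc}, \eqref{e:Psi} shows that eventually $\|\bar f\|\ge ca_N$, which gives the remaining claims.
\end{proof}

\section{Implementation}\label{s:C}

The matrix $\widehat B$ is computed by alternately dividing the rows and the columns of $X$ by their means. To calibrate the test, simulate $r$ independent matrices of $\chi_1^2$ variables and scale them in the same way. These can be reused for every asset with the same $N$ and $K$.

For each of the $r+1$ matrices, including the observed one, replace $p_\iota$ by the fraction of the $r+1$ values of $Q_\iota$ that are at least as large as its own, and compute $\widehat T$. Reject if at most a fraction $\alpha$ of the $r+1$ values of $\widehat T$ are less than or equal to the observed one. The matrices are exchangeable under $H_0$, so the level is at most $\alpha$ for every $r$ and for every subfamily of indices. The results on power refer to the full family and the exact null distributions.

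\end{document}
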